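# Runtime as Side Information: The Laws of Relational Compression Progress

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether an object is interesting depends on what else the learner holds. The complexity vs. runtime profiles of a context, an object, and their combination should therefore be studied together. We determine which combinations of profiles can occur. We prove that, on the busy beaver scale, runtime acts like Shannon side information that is released gradually and costs one bit per unit of time. For a context and one object, this yields a complete list of three laws. For three objects observed at two times, no finite list of linear laws is complete. We also prescribe the profiles of all prefixes of an infinite sequence at once, and characterize the streams whose profile looks the same at every scale. The only new constraint on such a profile is convexity, so scale-free progress must have diminishing returns.

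## 1 Introduction

A learner meets every new object against a background of earlier data. An object that looks like noise may be the key to that background. An object with much hidden structure may only repeat a discovery that the background would have yielded anyway.

Herrmann & Schmidhuber (2026) build their notion of interestingness on this relation. They consider a context $B$ and an object $o$, and distinguish whether $o$ is noise, is compressible alone, or is compressible together with $B$. Their analysis then follows a single curve, the time-bounded complexity of $Bo$. To tell their cases apart, one also needs the curves of $B$ and $o$. We ask: *which curves can the parts and the whole have simultaneously?* Their conclusion asks about worlds with scale-free progress. This is related, because each prefix of a data stream is the context for what follows.

Our contributions are:

- We prove that the joint profiles of strings are the joint coding-cost curves of random sources with growing side information. Both directions hold with the precision of the known single-string realization theorem.
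- We show that the linear laws of compression progress are exactly those of conditional entropy. Three objects already obey infinitely many independent ones.
- We characterize the possible profiles of $B$, $o$ and $Bo$ by three explicit conditions.
- We characterize the profiles of scale-free streams, and derive a sharp bound on their future progress that needs no prior.

We first review what is known.

## 2 Known Constraints on Profiles

**One Object.** Vereshchagin & Vitányi (2004) showed that every admissible curve is the structure function of some string. The error is the complexity of the curve plus $O(\log n)$. Structure functions are equivalent to runtime profiles on the busy beaver scale (Antunes et al., 2017; Vereshchagin & Shen, 2017), so our results apply to both. Bédard & Bergeron (2022) interpret repeated drops in a profile as emergence.

**Two Objects.** Bédard (2020) proved a chain rule for runtime profiles, which gives our law (L1) below. Our law (L3) reflects the known fact that the models found at drops carry halting information (Gács et al., 2001; Vereshchagin & Vitányi, 2004). What we add is that there are no further constraints. We know of no earlier characterization of joint profiles, even for pairs.

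**Information Inequalities.** Complexities and entropies satisfy the same linear inequalities (Hammer et al., 2000). Bauwens et al. (2022) carry these inequalities over to space-bounded complexity with polynomial overhead. Both results concern one resource level, whereas progress compares very different levels. For three variables all valid inequalities are of Shannon type. For four they are not (Zhang & Yeung, 1998; Matúš, 2007).

**Techniques.** We use finite games, a standard method in Kolmogorov complexity (Shen, 2012), and a minimax step in the spirit of Barak et al. (2003). We also use a guessing bound (cf. Arıkan, 1996), superposition codes (Cover, 1972), and diagonalization against martingales (see Merkle, 2008).

## 3 Joint Profiles and Sources

Fix a standard universal prefix machine, which needs at least $r$ steps to print $r$ bits. Let $K$ and $K^r$ be its unbounded and $r$-step complexities. Let $\mathrm{BB}(t)$ be the longest runtime of a halting program of at most $t$ bits, or $0$ if there is none. Logarithms are binary. The boundary of the complexity vs. runtime profile of $x$ is

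$$d_x(t)=\min\{|x|,\ K^{\mathrm{BB}(t)}(x)\},\qquad t\ge0 .$$

**Curves and Closeness.** A *curve* is a non-increasing, right-continuous function $[0,\infty)\to[0,\infty)$. For non-increasing $f,f'$ we write

$$f\preceq_\epsilon f'\quad\text{if}\quad f(t+\epsilon)\le f'(t)+\epsilon\ \text{ for all }t\ge0 .$$

They are *$\epsilon$-close* if this holds in both directions. The time of the last drop of a curve $f$ up to time $t$ is $\hat m(t)=\min\{s: f(s)=f(t)\}$. We also use the transform

$$\Phi g(t)=\inf_{0\le s\le t}\,(s+g(s)).$$

**Specifications.** A *view* is a set $S\subseteq\{1,\dots,n\}$ of positions, and $x_S$ is the string read off $x$ at those positions. A *specification* $F$ consists of a length $n\ge2$, at most $n^2$ views, and a curve $f_S$ for each view. These curves take values in $\{0,\dots,n\}$ and change only at integer times $\le n$. Thus $F$ is a finite object with a complexity $K(F)$.

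**Sources.** A *source* is a random string $X\in\{0,1\}^n$ together with finite-valued random variables $Z_0,\dots,Z_n$, each a function of the next. The *surprise* and the *cost curve* of a view are the random quantities

$$\imath_S(s)=-\log P(X_S\mid Z_s),\qquad c_S(t)=\min_{s\in\{0,\dots,n\},\ s\le t}\,(s+\imath_S(s)).$$

So $c_S(t)$ is the cost of encoding $X_S$ when any $Z_s$ with $s\le t$ can be bought for $s$ bits. This definition involves no computation.

## 4 Characterizing Relational Interestingness

### 4.1 Runtime as Side Information

**Proposition 4.1.** *There is a constant $C$ such that the following holds for every specification $F$ and integer $\epsilon\ge0$, with $\delta=\epsilon+K(F)+C\log n$.*

*(i) Suppose that for some $x\in\{0,1\}^n$, every $d_{x_S}$ is $\epsilon$-close to $f_S$. Then there is a source for which, with probability at least $1-1/n$, every $c_S$ is $\delta$-close to $f_S$.*

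*(ii) Suppose that for some source, with probability at least $1/2$, every $c_S$ is $\epsilon$-close to $f_S$. Then there is an $x\in\{0,1\}^n$ for which every $d_{x_S}$ is $\delta$-close to $f_S$.*

The proof is in Appendix A.1. With one view, part (ii) gives back the theorem of Vereshchagin and Vitányi. Apart from $K(F)$, the error does not grow with the number of views or drops.

### 4.2 Many Objects

Now fix a number $N$ of objects. Let $S$ range over the non-empty subsets of $\{1,\dots,N\}$, and let $x_S$ be the concatenation of the $x_i$ with $i\in S$.

A family of curves $f=(f_S)$ is *realizable* if, for each $\epsilon>0$, there are arbitrarily large $n$ and strings $x_1,\dots,x_N$ of length at most $n^2$ such that each $t\mapsto d_{x_S}(nt)/n$ is $\epsilon$-close to $f_S$. The length bound only serves to keep logarithmic errors negligible.

A family $g$ is *entropic* if

$$g_S(t)=\lambda\, H(X_S\mid Y_0,\dots,Y_j)\qquad\text{for } t_j\le t<t_{j+1},$$

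for some $\lambda>0$, times $0=t_0<\dots<t_k<t_{k+1}=\infty$, and finite-valued random variables $X_1,\dots,X_N,Y_0,\dots,Y_k$. A family of curves is *almost entropic* if it is arbitrarily close to entropic families.

**Proposition 4.2.**

*(i) A family $f$ is realizable if and only if there is an almost entropic $g$ with $f_S=\Phi g_S$ for all $S$.*

*(ii) Fix real coefficients $w_{S,j}$. The inequality $\sum_{S,j}w_{S,j}f_S(t_j)\ge0$ holds for all realizable $f$ and all $0\le t_1<\dots<t_k$ if and only if*

$$\sum_{S,j}w_{S,j}\,H(X_S\mid Y_1,\dots,Y_j)\ge0$$

*holds for all finite-valued random variables.*

*(iii) For $N=3$ and $k=2$, the cone of these inequalities is not finitely generated.*

The proof is in Appendix A.2. For an example, take $t<t'$ and let $\Delta_S=f_S(t)-f_S(t')$ be the progress on $S$. Put $I=f_1+f_2-f_{12}$ and $I_3=f_{13}+f_{23}-f_{123}-f_3$. The Zhang–Yeung inequality becomes

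$$\Delta_{12}+\Delta_3\ \ge\ 2I(t)-3I(t')-I_3(t).$$

Suppose two objects resemble each other at time $t$, a third accounts for the resemblance, and the resemblance is gone by time $t'$. Then the progress on the pair and on the third object adds up to at least twice the resemblance. Runtime plays the role of the fourth random variable.

### 4.3 A Context and an Object

For two objects the answer is explicit. Let $\hat m_S$ be the last-drop function of $f_S$.

**Proposition 4.3.**

*(i) A triple of curves $(f_B,f_o,f_{Bo})$ is realizable if and only if:*

- **(L1)** *$f_{Bo}-f_B$ and $f_{Bo}-f_o$ are non-negative and non-increasing;*
- **(L2)** *$f_S\ge\hat m_S$ for each of the three curves;*
- **(L3)** *$f_B+f_o-f_{Bo}\ge\min\{\hat m_B,\hat m_o\}$.*

*(ii) Suppose the curves satisfy these laws, take integer values, and change only at integer times. Let $n=f_B(0)+f_o(0)\ge2$. Then there are strings $B,o$ of lengths $f_B(0),f_o(0)$ whose curves $d_B,d_o,d_{Bo}$ are $\big(K(f_B,f_o,f_{Bo})+O(\log n)\big)$-close to the given ones.*

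The proof is in Appendix A.3.

### 4.4 Discussion: Four Kinds of Discovery

The proof builds every admissible triple from four moves. Side information can reveal a bit of $B$ alone, a bit of $o$ alone, the XOR of one bit of each, or a bit that they share. The third move is the relational case of Herrmann and Schmidhuber. The fourth explains away a resemblance that was already visible.

Two objects that never yield progress alone can yield progress together on any admissible schedule. If $f_B=f_o=1$, then $f_{Bo}$ can be any curve between $1$ and $2$ that satisfies (L2).

On the other hand, two objects that both yield late progress cannot be independent. For a non-constant $f$ satisfying (L2), the triple $(f,f,2f)$ obeys the chain rule and every single-object constraint, but violates (L3).

## 5 Scale-Free Streams

Let $\xi_{1:n}$ be the first $n$ bits of an infinite sequence $\xi$. We can give each position $i$ a time $\sigma(i)$ at which it becomes predictable, and realize this schedule on all prefixes at once.

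**Proposition 5.1.** *Let $\sigma(1),\sigma(2),\dots$ be non-negative integers, and let $G_n(s)=\#\{i\le n:\sigma(i)>s\}$. There is a sequence $\xi$ such that, for every $n\ge2$, the curve $d_{\xi_{1:n}}$ is $\big(K(\sigma_{1:n})+O(\log n)\big)$-close to $\Phi G_n$.*

For computable $\sigma$ the error is $O(\log n)$.

Herrmann and Schmidhuber leave the term "scale-free" informal. We read it as self-similarity: $\xi$ is *scale-free with shape $\phi$* if $t\mapsto d_{\xi_{1:n}}(nt)/n$ is $o(1)$-close to the curve $\phi$ as $n\to\infty$.

**Proposition 5.2.**

*(i) A curve $\phi$ is the shape of a scale-free sequence if and only if $\phi(0)\le1$, $\phi$ satisfies (L2), and $\phi$ is convex.*

*(ii) Suppose a shape is observed up to time $t>0$. Let $\hat k=\phi(t)>t$, and let $\rho=-\phi'_-(t)$ be the current rate of progress. Over all shapes that agree with the observation, the future progress $\hat k-\phi(\infty)$ takes exactly the values in*

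$$\Big[\,0,\ \frac{\rho}{1+\rho}\,(\hat k-t)\Big].$$

Both proofs are in Appendix A.4.

Streams with steady progress across all scales exist, for instance with shape $\max\{1-t,\tfrac12\}$. A plateau followed by a breakthrough is possible for one string, but it cannot be the shape of a stream. In a scale-free stream, progress may stop abruptly, but it never speeds up or restarts.

Under the priors of Herrmann and Schmidhuber, the recency of progress matters and its magnitude hardly does. Under self-similarity, the current rate sets the exact ceiling on what remains.

## 6 Conclusion & Future Work

The profiles of several objects fit together in the same ways as coding costs under growing side information. This gives explicit answers for a context and an object, and for scale-free streams. For three or more objects, our description is only as explicit as the entropy cone. The proof of Proposition 4.2(iii) shows that any description must determine that cone for four variables.

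All results concern busy beaver runtimes, and we make no claim about feasible ones. It is open which laws survive under polynomial time bounds. Our results also say only what is possible. How a universal prior weights the four kinds of discovery is a natural next question.

## A Mathematical Proofs

We use three elementary facts about closeness.

- **(C1)** Errors add along chains of $\preceq$. Also, $g\preceq_\epsilon g'$ implies $\Phi g\preceq_{2\epsilon}\Phi g'$.
- **(C2)** If $g^k$ is $o(1)$-close to a curve $g$, then $g^k(t)\to g(t)$ at each continuity point $t>0$. The converse holds if all these curves vanish beyond a common bound, as one sees on a fine finite grid of continuity points.
- **(C3)** Hence limits are unique, and a linear inequality valid at all increasing tuples of times passes to limits. It passes first at common continuity points, then everywhere by right-continuity.

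Let $\omega_s$ be the first $s$ bits of the halting probability $\Omega$. The next lemma is a form of the known correspondence between runtime and two-part descriptions (Vereshchagin & Shen, 2017).

**Lemma A.1.** *Let $n\ge2$.*

*(a) If a list of at most $2^n$ strings has complexity at most $j$, then its $i$-th entry $y$ satisfies $d_y(j+O(1))\le j+\log i+O(\log n)$.*

*(b) There are finitely supported rational weights $\mu_s\ge0$ on strings, with $\sum_y\mu_s(y)\le1$ and with the table of $\mu_s$ computable from $\omega_s$, that have the following property. If $|y|\le n$ and $d_y(t)<|y|$, then*

$$s-\log\mu_s(y)\le d_y(t)+1\quad\text{for some } s\le\min\{n,\ t+O(\log n)\}.$$

*Proof.* (a) Describe $y$ by a shortest program $q$ for the list and a self-delimiting code of $i$. The largest runtime $r$ of these descriptions, over all entries, is computable from $q$. So a program of $j+O(1)$ bits prints $0^r$, and $r\le\mathrm{BB}(j+O(1))$.

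(b) Let $\tau_s$ be the least $\tau$ such that the programs of length $\le\tau$ halting within $\tau$ steps have total weight $\sum2^{-|p|}\ge0.\omega_s$. Call this set of programs $\Pi_s$, and let $\Pi_{-1}=\emptyset$. The halting programs outside $\Pi_s$ weigh less than $2^{-s}$. Hence $\Pi_s$ contains all halting programs of length $\le s$, and $\tau_s\ge\mathrm{BB}(s)$. For the same reason, the weights

$$\mu_s(y)=2^{s-1}\sum\{2^{-|p|}: p\in\Pi_s\setminus\Pi_{s-1},\ p\text{ outputs }y\}$$

sum to at most $1$.

Let $p$ witness $d_y(t)<|y|$. Then $p\in\Pi_n$. Also $p\in\Pi_{s'}$ for some $s'\le t+O(\log n)$, because $\mathrm{BB}(O(\log n))\ge n$. The first $s$ with $p\in\Pi_s$ satisfies $\mu_s(y)\ge2^{s-1-|p|}$. ∎

### A.1 Runtime as Side Information

Both parts of Proposition 4.1 are trivial if $\delta\ge n$. So we may assume that all tolerances below are at most $n$.

A *ranking* for a view $S$ is a bijection from $\{0,1\}^{|S|}$ to $\{1,\dots,2^{|S|}\}$. Given rankings $r=(r_{s,S})$ for all views and all $s=0,\dots,n$, define

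$$r^x_S(t)=\min_{s\le\min\{t,n\}}\big(s+\log r_{s,S}(x_S)\big).$$

We often rank strings by decreasing weight, with ties broken lexicographically. Then a string's rank times its weight is at most the total weight.

Let $\eta=1/(2n)$ and $J=n^2(n+1)$, so that there are at most $J$ pairs $(s,S)$. Choose integers $\gamma=O(\log n)$ and $\kappa=K(F)+O(\log n)$, with $2^\gamma\ge J(n+1)/\eta$, large enough for the following four facts.

- **(R1)** The *canonical* rankings, by decreasing $\mu_s$, satisfy $r^x_S\preceq_\gamma d_{x_S}$. This follows from Lemma A.1(b) and $r^x_S\le|S|$.
- **(R2)** If a fixed algorithm computes $r_{s,S}$ from $F$, $\omega_s$, the index of $S$ and two integers $\le n$, then $d_{x_S}\preceq_\kappa r^x_S$. This is Lemma A.1(a) with $j=s+K(F)+O(\log n)$.
- **(R3)** For a source, the *likelihood* rankings, by decreasing $P(\cdot\mid Z_s)$, satisfy $r^X_S\le c_S$.
- **(R4)** If each $r_{s,S}$ is a function of $Z_s$, then with probability at least $1-\eta$ we have $c_S\le r^X_S+\gamma$ for all $S$.

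To see (R4), fix $s$, $S$ and the value of $Z_s$. The strings $y$ with $P(y\mid Z_s)<2^{-\gamma}/r_{s,S}(y)$ have total probability at most $2^{-\gamma}\sum_{i\le2^n}1/i\le\eta/J$. Now sum over $(s,S)$.

**The game $\mathcal G(\alpha,\beta)$.** Let $\alpha,\beta\le n$ be non-negative integers. In round $s=0,\dots,n$, Builder announces a ranking $a_{s,S}$ for every view. Spoiler then replies with rankings $b_{s,S}$. Builder wins if, at the end, some $x\in\{0,1\}^n$ satisfies

$$a^x_S\preceq_\alpha f_S\quad\text{and}\quad f_S\preceq_\beta b^x_S\qquad\text{for all }S. \tag{1}$$

The game is finite, has perfect information, and has a decidable outcome. So one player has a winning strategy, and exhaustive search finds one from $F,\alpha,\beta$.

The second condition of (1) fails exactly when, for some $(s,S)$,

$$b_{s,S}(x_S)<\theta_\beta(s,S):=2^{f_S(s+\beta)-s-\beta}.$$

In that case we say that Spoiler *$\beta$-catches* $x$. Note that $\theta_{\beta+\gamma}\le2^{-\gamma}\theta_\beta$.

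#### A.1.1 Proof of Proposition 4.1(i): From Strings to Sources

Let $\alpha=\epsilon+\gamma$ and $\beta=\epsilon+\kappa$.

*Builder wins.* Suppose Spoiler has a winning strategy, and take the one found by search. Let Builder play the canonical rankings against it. Then (R2) applies to Spoiler's replies. The given string $x$ satisfies

$$a^x_S\preceq_\gamma d_{x_S}\preceq_\epsilon f_S,\qquad f_S\preceq_\epsilon d_{x_S}\preceq_\kappa b^x_S .$$

So Builder wins this play, a contradiction.

*Builder can ignore the replies.* Let $\Lambda$ be the set of pairs $(a,x)$ such that $a$ is a full sequence of Builder's moves and $a^x_S\preceq_\alpha f_S$ for all $S$. It is finite and non-empty. We claim that there is a random pair $(A,X)\in\Lambda$ such that every strategy of Spoiler, replying to $A$, $(\beta+\gamma)$-catches $X$ with probability at most $\eta$.

Suppose not. By the minimax theorem, some random strategy of Spoiler $(\beta+\gamma)$-catches every pair in $\Lambda$ with probability above $\eta$. Let $q_{s,S}(y)$ be the probability that its reply has $b_{s,S}(y)<\theta_{\beta+\gamma}(s,S)$. This depends only on Builder's moves through round $s$, and

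$$\sum_yq_{s,S}(y)<\theta_{\beta+\gamma}(s,S).$$

Let Spoiler now play deterministically, ranking by decreasing $q_{s,S}$. For each $(a,x)\in\Lambda$, some $(s,S)$ has $q_{s,S}(x_S)\ge\eta/J$. There the rank of $x_S$ is less than $\theta_{\beta+\gamma}J/\eta\le\theta_\beta$. So this strategy wins $\mathcal G(\alpha,\beta)$ for Spoiler. This contradiction proves the claim.

*The source.* Let $Z_s$ be the moves of $A$ through round $s$. The likelihood rankings form a strategy $b$ for Spoiler, defined arbitrarily after moves of probability zero. By the claim and (R3), with probability at least $1-\eta$,

$$f_S\preceq_{\beta+\gamma}b^X_S\le c_S\quad\text{for all }S.$$

By (R4), with probability at least $1-\eta$, we have $c_S\le A^X_S+\gamma$, and hence $c_S\preceq_{\alpha+\gamma}f_S$, for all $S$. Both events hold with probability at least $1-1/n$. ∎

#### A.1.2 Proof of Proposition 4.1(ii): From Sources to Strings

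Fix any strategy of Spoiler in $\mathcal G(\epsilon,\epsilon+\gamma)$. Let Builder sample the source and play its likelihood rankings. Spoiler's replies in round $s$ are then functions of $Z_s$. By (R3) and (R4), with probability at least $1/2-\eta>0$,

$$a^X_S\le c_S\preceq_\epsilon f_S\preceq_\epsilon c_S\le b^X_S+\gamma\quad\text{for all }S.$$

So this strategy of Spoiler loses some play. It follows that Builder has a winning strategy.

Take the one found by search, and let Spoiler play the canonical rankings against it. Now (R2) applies to Builder's moves. The string $x$ provided by (1) satisfies

$$d_{x_S}\preceq_\kappa a^x_S\preceq_\epsilon f_S\preceq_{\epsilon+\gamma}b^x_S\preceq_\gamma d_{x_S}.\qquad∎$$

### A.2 Many Objects

To apply Proposition 4.1, we concatenate the objects and pad the result to length $n'=Nn^2$. The views are the unions of the objects' blocks. A specification with these views and a bounded number of steps has complexity $O(\log n)$.

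#### A.2.1 Proof of Proposition 4.2(i): Realizable Families

*Sufficiency.* A limit of realizable families is realizable. By (C1), we may therefore assume that $g$ is entropic.

Take $\lfloor\lambda n\rfloor$ independent copies of its variables, and code the copies of each $X_i$ as a block of $O(n)$ bits. For $t_j\le s/n<t_{j+1}$, let $Z_s$ consist of all copies of $Y_0,\dots,Y_j$. By the law of large numbers, with probability tending to $1$,

$$\imath_S(s)=n\,g_S(s/n)+o(n)\quad\text{for all }s,S. \tag{2}$$

So $c_S$ is $o(n)$-close to $n\,\Phi g_S(\cdot/n)$, which has a bounded number of steps. Round these curves to a specification and apply Proposition 4.1(ii).

*Necessity.* Let $f$ be realizable, put $R=1+\max_Sf_S(0)$, and fix a small $\epsilon>0$. Approximate $f$ within $\epsilon$ by curves with finitely many steps. For arbitrarily large $n$, Proposition 4.1(i) then gives a source in which, with probability $1-o(1)$, every $c_S$ is $4\epsilon n$-close to $nf_S(\cdot/n)$. On this event $c_S(4\epsilon n)\le Rn$, so only indices $s\le Rn$ matter in the definition of $c_S$.

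For $s<s'$ we have $\mathbb E\,2^{\imath_S(s')-\imath_S(s)}\le1$. We also have $\mathbb E\,2^{\imath_S(s)}\le2^{n'}$. By Markov's inequality and a union bound, with probability $1-o(1)$ all surprises are at most $2n'$, and

$$\imath_S(s')\le\imath_S(s)+5\log n\quad\text{for all }S\text{ and }s<s'.$$

Let $s_j=j\lceil\epsilon n\rceil$ for $0\le j\le\lceil R/\epsilon\rceil$. On these events, restricting the minimum in $c_S$ to the indices $s_j$ gives an $O(\epsilon n)$-close curve.

The integer parts of the $\imath_S(s_j)$ have only $n^{O(1)}$ possible joint values. So there is an event $E$ of probability $n^{-O(1)}$ on which all the above holds and these integer parts are fixed. The difference

$$\mathbb E[\imath_S(s_j)\mid E]-H(X_S\mid Z_{s_j},E)$$

is the conditional Kullback–Leibler divergence of $P(X_S\mid Z_{s_j},E)$ from $P(X_S\mid Z_{s_j})$. It lies between $0$ and $\log(1/P(E))=O(\log n)$. Thus the source conditioned on $E$, with $\lambda=1/n$ and $t_j=s_j/n$, gives an entropic family $g^\epsilon$ such that $\Phi g^\epsilon$ is $O(\epsilon)$-close to $f$.

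From a time $O(\epsilon)$ on, we have $g^\epsilon_S\le\Phi g^\epsilon_S\le R$. We may therefore reveal all of $X$ at time $R$ without changing $\Phi g^\epsilon$, so that $g^\epsilon$ vanishes from $R$ on. By Helly's selection theorem and (C2), the $g^\epsilon$ converge to a family of curves $g$ along some sequence $\epsilon\to0$. This $g$ is almost entropic, and $\Phi g=f$. ∎

#### A.2.2 Proof of Proposition 4.2(ii): Linear Laws

Suppose the inequality holds for realizable families. Given random variables, reveal $Y_j$ at time $t_j=(j-1)\epsilon$. The resulting entropic family satisfies $g_S(t_j)\le\Phi g_S(t_j)\le g_S(t_j)+k\epsilon$. Applying the inequality to $\Phi g$ and letting $\epsilon\to0$ gives the entropy inequality.

For the converse, by (C3) it suffices to show that every realizable family is almost entropic. By part (i) and (C1), it is enough to treat $\Phi g$ with $g$ entropic.

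Take the source of (2), and label a full binary tree of depth $n'$ at random. The root's label is distributed as $Z_0$. The two children of a node at depth $s$ with label $z$ get independent labels from $P(Z_{s+1}\mid Z_s=z)$. Choose an independent uniform leaf $W$, and draw $X$ from its conditional law given that leaf's label.

Together with $X$, the labels on the path to $W$ have the law of the original source, so we call them $Z_0,\dots,Z_{n'}$. Let $Z'_t$ consist of all labels at depth at most $t$. Given $Z'_t$, the first $s\le t$ bits of $W$ determine $Z_s$. Hence

$$H(X_S\mid Z'_t)\le\min_{s\le t}\big(s+H(X_S\mid Z_s)\big).$$

For a lower bound, let $z_v$ be the label of a node $v$ at depth $t$. Then

$$P(X_S=y\mid Z'_t)=2^{-t}\sum_vP(X_S=y\mid Z_t=z_v).$$

Condition on $W$, the labels on its path, and $X$, and put $y=X_S$. If $v$ shares exactly $s$ initial bits with $W$, its term has expectation $P(X_S\mid Z_s)$. There are at most $2^{t-s}$ such nodes. So the conditional expectation of $P(X_S\mid Z'_t)$ is at most

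$$\sum_{s\le t}2^{-s-\imath_S(s)}\le(t+1)\,2^{-c_S(t)}.$$

Jensen's inequality gives $H(X_S\mid Z'_t)\ge\mathbb E\,c_S(t)-\log(t+1)$. By (2) and $c_S\ge0$, the two bounds agree up to $o(n)$. After rescaling by $n$, the variables $X$ and $Z'_t$ thus give an entropic family that is $o(1)$-close to $\Phi g$. ∎

#### A.2.3 Proof of Proposition 4.2(iii): No Finite List

Let $\Gamma$ be the closure of the set of entropy vectors $h$ of four random variables. It is a convex cone. We use two published facts.

- $\Gamma$ is not polyhedral (Matúš, 2007).
- Let $h\in\Gamma$ and $p_i=h(1234)-h(1234\setminus i)$. Then $S\mapsto h(S)-\sum_{i\in S}p_i$ also lies in $\Gamma$ (Matúš & Csirmaz, 2016).

Let $u_i\in\Gamma$ be given by $u_i(S)=\mathbf 1[i\in S]$. Adding back $p_iu_i$ for $i\le3$ shows that $h-p_4u_4\in\Gamma$. Hence

$$\Gamma=\Gamma_0+\mathbb R_{\ge0}\,u_4,\qquad\text{where }\Gamma_0=\{h\in\Gamma:h(1234)=h(123)\}.$$

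Define $\pi(h)=\big(h(S),\,h(S\cup\{4\})-h(4)\big)_{\emptyset\ne S\subseteq\{1,2,3\}}$. Its kernel is spanned by $u_4$. So $\pi(\Gamma)$ is linearly isomorphic to $\Gamma_0$, and in particular closed.

In part (ii) we may take $Y_1$ constant, by averaging over its values. The valid laws therefore form the dual cone of $\pi(\Gamma)$. If that cone were finitely generated, then $\pi(\Gamma)$, $\Gamma_0$ and $\Gamma$ would all be polyhedral. ∎

### A.3 A Context and an Object

We write $1,2,12$ for $B,o,Bo$. Call a triple of functions $g$ *admissible* if $g_{12}\le g_1+g_2$, and if $g_i$ and $g_{12}-g_i$ are non-negative and non-increasing for $i=1,2$. Entropic triples are admissible, and by (C3) so are almost entropic ones.

#### A.3.1 Proof of Proposition 4.3: Necessity

Let $f=\Phi g$ with $g$ almost entropic. Curves are lower semicontinuous, so the infimum in $\Phi$ is attained. At the time $u=\hat m_S(t)$ it cannot be attained before $u$. Hence

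$$f_S(t)=u+g_S(u),$$

which gives (L2).

For (L3), suppose by symmetry that $u=\hat m_1(t)\le v=\hat m_2(t)$. Then

$$f_{12}(t)\le v+g_2(v)+g_1(v)\le f_2(t)+g_1(u)=f_2(t)+f_1(t)-u .$$

For (L1), note that $g_{12}\ge g_i$ gives $f_{12}\ge f_i$. Let $t<t'$. If $f_i(t')=f_i(t)$, the difference $f_{12}-f_i$ cannot increase. Otherwise $v=\hat m_i(t')>t\ge u=\hat m_{12}(t)$, and

$$f_{12}(t')-f_i(t')\le g_{12}(v)-g_i(v)\le g_{12}(u)-g_i(u)\le f_{12}(t)-f_i(t).\qquad∎$$

#### A.3.2 Proof of Proposition 4.3: Sufficiency

Assume (L1)–(L3). We first construct an admissible $g$ with $\Phi g=f$. For $i=1,2$, put

$$T_i=\{u:\hat m_i(u)=u\},\qquad e_i=f_{12}-f_i,\qquad \bar e_i(t)=\sup\{e_i(u):u\in T_i,\ u\ge t\},$$

with $\sup\emptyset=0$. Define

$$g_{12}(t)=\max\{f_{12}(t)-t,\,0\},\qquad g_i=\min\{f_i-\hat m_i,\ g_{12}-\bar e_i\}.$$

The functions $g_{12}$, $\bar e_i$ and $f_i-\hat m_i$ are non-increasing. For $u\in T_i$ we have $f_{12}(u)\ge f_i(u)\ge u$, so

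$$f_i(u)-u=g_{12}(u)-e_i(u)\ge0. \tag{3}$$

Thus $\bar e_i\le g_{12}$, and $0\le g_i\le g_{12}$.

*We have $\Phi g=f$.* Since $\bar e_i\le e_i$ and $\hat m_i(s)\le s$, all three functions satisfy $g_S(s)\ge f_S(s)-s$. Equality holds at $s=\hat m_S(t)$, by (L2) in the case $S=12$.

*The function $g_i$ is non-increasing.* Let $t<t'$. It suffices to show that $g_i(t')\le g_{12}(t)-e_i(u)$ for each $u\in T_i$ with $u\ge t$. For $u\ge t'$ this follows from the definition. For $u<t'$ we have $g_i(t')\le f_i(u)-u$, and (3) applies.

*The function $g_{12}-g_i$ is non-increasing.* It equals $\max\{g_{12}-f_i+\hat m_i,\ \bar e_i\}$. Let $t<t'$ and $u=\hat m_i(t')$. If $u\le t$, neither term increases from $t$ to $t'$. If $u>t$, then by (3) the first term at $t'$ is at most $e_i(u)\le\bar e_i(t)$.

*We have $g_1+g_2\ge g_{12}$.* Fix $t$, where we may assume $g_{12}(t)>0$. There are three cases.

1. Both minima take their first term. Then the claim follows from (L3), because $\min\{\hat m_1,\hat m_2\}\ge\hat m_1+\hat m_2-t$.
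2. Exactly one takes its second term, say $g_1$. For $u\in T_1$ and any $v\le u$, (L3) at time $u$ gives
$$e_1(u)\le f_2(u)-\hat m_2(u)\le f_2(v)-\hat m_2(v). \tag{4}$$
Taking $v=t$ yields $\bar e_1(t)\le f_2(t)-\hat m_2(t)$, which is the claim. If the supremum is empty, use (L2).
3. Both take their second term. We need $\bar e_1(t)+\bar e_2(t)\le g_{12}(t)$, which is already known if a supremum is empty. Otherwise let $u\in T_1$ and $v\in T_2$, and assume by symmetry that $t\le v\le u$. Then (4) and (3) give $e_1(u)+e_2(v)\le g_{12}(v)\le g_{12}(t)$.

*A linear source.* Suppose that $g$ has integer values at finitely many given times. Record its values as

$$(a,b,c)=(g_{12}-g_2,\ g_{12}-g_1,\ g_1+g_2-g_{12}).$$

Start with independent uniform bits, of which $a$ belong only to $X_1$, $b$ only to $X_2$, and $c$ to both. Let $(a',b',c')$ be the next value. Admissibility gives $a'\le a$, $b'\le b$ and $c'-c\le\min\{a-a',b-b'\}$.

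If $c'>c$, pair $c'-c$ private bits of $X_1$ with private bits of $X_2$, and reveal the XOR of each pair. Given the side information, each pair is now one shared bit. If $c'\le c$, reveal $c-c'$ shared bits instead. In either case, reveal further private bits until $a'$ and $b'$ remain. All conditional laws are uniform, so the surprises and conditional entropies equal $g$ at the given times.

For part (ii), $g$ has integer values at the times $0,\dots,n$. By (L2) these times include all drops. The linear source therefore has $c_S=f_S$ with certainty, and Proposition 4.1(ii) applies.

For part (i), note that $g$ vanishes from time $f_{12}(0)$ on. Sample it on a fine finite grid. Admissibility on the grid defines a rational polyhedral cone, so we can perturb the values to admissible rationals and clear denominators. This gives entropic triples arbitrarily close to $g$. Their transforms are realizable and converge to $f$. ∎

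### A.4 Streams

#### A.4.1 Proof of Proposition 5.1: All Prefixes at Once

For a string $y$ and $s\ge0$, let

$$M_s(y)=\frac{2^{G_{|y|}(s)}}{(s+1)(s+2)}\sum_{z\text{ has prefix }y}\mu_s(z).$$

For the empty string, $\sum_sM_s\le1$. Now let $|y|=i-1$. If $s\ge\sigma(i)$, then $M_s(yb)\le M_s(y)$ for both bits $b$. If $s<\sigma(i)$, then $M_s(y0)+M_s(y1)\le2M_s(y)$.

Choose $\xi_i$ to be the bit $b$ that minimizes $\sum_{s<\sigma(i)}M_s(\xi_{1:i-1}b)$, taking $0$ in a tie. Then $\sum_sM_s$ never increases along $\xi$, so

$$\mu_s(\xi_{1:n})\le(s+1)(s+2)\,2^{-G_n(s)}.$$

Together with Lemma A.1(b) and $\Phi G_n\le n$, this gives $\Phi G_n\preceq_{O(\log n)}d_{\xi_{1:n}}$.

Conversely, fix $s\le n$. From $\omega_s$ and $\sigma_{1:n}$ we can compute the selection rule at every position $i\le n$ with $\sigma(i)\le s$. The $n$-bit strings obeying the rule at those positions form a list of size $2^{G_n(s)}$ that contains $\xi_{1:n}$. Its complexity is at most $s+K(\sigma_{1:n})+O(\log n)$. Lemma A.1(a) gives the other direction, since only integers $s\le n$ matter in $\Phi G_n$. ∎

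#### A.4.2 Proof of Proposition 5.2(i): Scale-Free Shapes

*Necessity.* Clearly $\phi(0)\le1$. Fix $\lambda>1$, and take $x_1=\xi_{1:n}$ and $x_2=\xi_{1:\lfloor\lambda n\rfloor}$.

Given $n$, the strings $x_2$ and $x_1x_2$ are obtained from each other by total computable maps. Applying such a map to a program adds $O(\log n)$ bits. For programs of length $O(n)$ and runtime at most $\mathrm{BB}(t)$, the new runtime has a bound of complexity $t+O(\log n)$. So the two curves are $O(\log n)$-close.

Hence $(\phi,\phi_\lambda,\phi_\lambda)$ is realizable, where $\phi_\lambda(t)=\lambda\phi(t/\lambda)$. By Proposition 4.3, $\phi$ satisfies (L2) and $\phi_\lambda-\phi$ is non-increasing. Comparing the times $t>0$ and $\lambda t$ gives

$$\frac{\phi(t)-\phi(\lambda t)}{\lambda t-t}\ \le\ \frac{\phi(t/\lambda)-\phi(t)}{t-t/\lambda}.$$

So $\phi$ is convex along every geometric progression. For $0<a<b$, it therefore lies on or below its chord over $[a,b]$ at all points $a(b/a)^{j/k}$ with $0\le j\le k$. These points are dense in $[a,b]$. Right-continuity gives convexity on $[0,\infty)$.

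*Sufficiency.* Let $g(t)=\max\{\phi(t)-t,0\}$. This function is convex and vanishes on $[1,\infty)$. By (L2), $\Phi g=\phi$.

For $t>0$, let $\psi(t)=g(t)-t\,g'_+(t)$ be the intercept of the right tangent. It is non-increasing and right-continuous, lies in $[0,1]$, and vanishes on $[1,\infty)$. So $\psi(t)=P(V>t)$ for a random variable $V\in[0,1]$. For an independent $W$, uniform on $[0,1]$,

$$P(VW>t)=\int_0^1\psi(t/w)\,dw=\big[w\,g(t/w)\big]_{w\to0}^{w=1}=g(t).$$

For each $k\ge1$, choose $v_{k,0},\dots,v_{k,k-1}\in\{0,\frac1k,\dots,1\}$ so that their empirical law tends to the law of $V$. Rounded quantiles will do. For $2^k\le i<2^{k+1}$, put $v_i=v_{k,\,i\bmod k}$, and let $v_1=0$. Define $\sigma(i)=\lceil iv_i\rceil$. Then $K(\sigma_{1:n})=O(\log^3n)$, even if $\phi$ is not computable.

For $i$ uniform in $\{1,\dots,n\}$, the pair $(v_i,i/n)$ converges in law to $(V,W)$. Since $VW$ has no atoms in $(0,\infty)$, we get $G_n(nt)/n\to g(t)$ for all $t>0$. These curves all vanish from $t=1$ on. By (C2) and (C1), the sequence of Proposition 5.1 has shape $\Phi g=\phi$. ∎

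#### A.4.3 Proof of Proposition 5.2(ii): Future Progress

Let $k=\phi(\infty)$. By (L2), every drop occurs by time $k$, so $\phi=k$ on $[k,\infty)$. Since $\phi(t)>t$, we have $k>t$. Convexity gives

$$k=\phi(k)\ge\hat k-\rho\,(k-t),$$

which rearranges to $\hat k-k\le\rho(\hat k-t)/(1+\rho)$.

Conversely, continue the observed curve with slope $-\rho$. Stop at any time up to the one where it meets the diagonal, and keep it constant afterwards. The result is convex and satisfies (L2), so it is a shape by part (i). These continuations attain every value in the stated interval. ∎
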